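\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\Obs}{\mathsf{Obs}}
\newcommand{\Int}{\mathsf{Int}}
\newcommand{\Intall}{\mathsf{Int}_{\mathrm{all}}}
\newcommand{\CF}{\mathsf{CF}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\DL}{\mathrm{DL}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
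\newcommand{\pa}{\mathrm{pa}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\doop}{do}

\title{The Causal Description Gap at Finite Precision:\\
Sharp Exponential Separations Across Pearl's Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The causal description gap counts the bits needed to specify a model's answers at one rung of Pearl's hierarchy, given its answers at the rung below. For structural causal models (SCMs) on $n$ binary variables, Emadi constructed gaps of about $n^2/4$ bits and showed that the interventional one survives total-variation error $\eps<1/4$. We determine how large such gaps can be. Over all acyclic SCMs with independent noises and indegree at most $d$, put $r=n-d$. The worst-case $\eps$-approximate gap from observations to single-node interventions is $\Theta(r2^d\log(1+r/\eps^2))$. The gap from all hard interventions to single-node counterfactuals is $\Theta(r4^d\log(1+r/(\eps^2 2^d)))$ when $r\ge\log n$, and we determine it within a factor $O(\log n)$ otherwise. Both results are uniform over $\eps>0$ bounded away from $1$. For fixed $\eps$ we also find the order of the gap for joint laws of any fixed number of worlds, at every indegree. With no indegree restriction, interventions need $\Theta(2^n)$ additional bits and two-world counterfactuals need $\Theta(n2^n)$, even at error $0.99$. Within Emadi's finite-library classes, the largest gap at either rung is the logarithm of the number of admissible graphs, up to $O(n)$, for every $d$ and every fixed $\eps<1$. This raises $n^2/4$ to the optimal $n^2/2$.
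\end{abstract}

%==============================================================================
\section{Introduction}
\label{sec:intro}
%==============================================================================

Two causal models can generate the same data and respond differently to an experiment. They can also agree on every experiment and disagree about what would have happened to a given unit under another treatment. These are the two steps of Pearl's hierarchy~\cite{pearl,cht}. Emadi~\cite{emadi} proposed measuring each step in bits and proved that both can be quadratic in the number of variables. \emph{What is the largest possible gap}, and are the two steps equally large?

We study acyclic structural causal models (SCMs) on $n$ binary variables, with independent noises and at most $d$ parents per variable. The main theorem of~\cite{emadi} gives a family with a constant-complexity observational law whose single-node interventions need $(n-1)^2/4$ further bits, also at total-variation error $\eps<1/4$. That order is optimal when mechanisms and noises come from fixed finite libraries. Without libraries the exact gap is unbounded, because one rational probability can store arbitrarily many bits~\cite{emadi}. This effect disappears at any positive error, so the approximate gap is the quantity to determine over the full model class.

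\paragraph{Residual information at finite precision.}
A mechanism with $d$ parents is a random Boolean function on $D=2^d$ inputs. An intervention evaluates it once, and so depends on $D$ parameters. A comparison of two worlds evaluates it twice, and so depends on about $D^2$ parameters. We show that parameter counting predicts the interventional gap up to a logarithm. At fixed error, it predicts the counterfactual gap only while $D$ is at most about $n$. Beyond that point it is cheaper to store a few sampled truth tables of each mechanism, and a Fourier construction gives the corresponding lower bound.

\paragraph{Contributions.}
Write $r=n-d$.
\begin{enumerate}
\item \textbf{The interventional gap over all SCMs.} For every $d$, the worst-case gap from observations to single-node interventions is $\Theta(rD\log(1+r/\eps^2))$ (Theorem~\ref{thm:int}). For $d=n-1$ and any fixed $\eps\in(0,1)$ this is $\Theta(2^n)$.
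\item \textbf{The counterfactual gap and its two regimes.} Given all hard-intervention laws, single-node counterfactuals need $\Theta(rD^2\log(1+r/(\eps^2D)))$ bits in the worst case, provided $r\ge\log n$ (Theorem~\ref{thm:cf}). For smaller $r$ our bounds differ by a factor $O(\log n/r)$. At $d=\lceil\log n\rceil$ and fixed $\eps$, the two steps of the hierarchy have sizes $\Theta(n^2\log n)$ and $\Theta(n^3)$.
\item \textbf{Several worlds.} For fixed $k\ge2$ and $\eps$, the joint laws of $k$ worlds under arbitrary hard interventions have gap $\Theta(rD^k\log(1+n/D^{k-1}))$ for every $d$ (Theorem~\ref{thm:worlds}).
\item \textbf{The optimal constant for finite libraries.} Let $\Lambda_{n,d}$ be the logarithm of the number of labeled directed acyclic graphs (DAGs) on $n$ vertices with indegree at most $d$. No finite library has gap above $\Lambda_{n,d}+O(n)$. Parity gates attain $\Lambda_{n,d}-O(n)$ at both rungs, for every fixed $\eps<1$ (Theorems~\ref{thm:parity} and~\ref{thm:noisy-parity}).
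\end{enumerate}
Each lower bound holds with high probability in a finite family whose common lower-rung answer has constant description length. Table~\ref{tab:summary} lists the families.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llcccl@{}}
\toprule
\textbf{Family} & \textbf{Optimal among} & \textbf{Lower rung} & \textbf{Higher rung} & \textbf{Gap} & \textbf{Where}\\
\midrule
Parity networks & finite libraries & $\Obs$ & $\Int_1$ & $\Lambda_{n,d}\pm O(n)$ & \S\ref{sec:parity}\\
Switched tables & all SCMs & $\Obs$ & $\Int_1$ & $\Theta(rD\log(1+r))$ & \S\ref{sec:tables}\\
Noisy parity & finite libraries & $\Intall$ & $\CF_1$ & $\Lambda_{n,d}\pm O(n)$ & \S\ref{sec:noisy}\\
Fourier masks & all SCMs & $\Intall$ & $\CF_1$ & $\Theta(rD^2\log(1+\frac rD))$ & \S\ref{sec:fourier}\\
Masks, codewords & all SCMs & $\Intall$ & $\W_k$ & $\Theta(rD^k\log(1+\frac n{D^{k-1}}))$ & \S\ref{sec:worlds}\\
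\bottomrule
\end{tabular}
\caption{Worst-case gaps in bits at indegree $d$ and fixed error $\eps\in(0,1)$, with $r=n-d$ and $D=2^d$. The query classes are those of Definition~\ref{def:queries}. The fourth row assumes $r\ge\log n$. The largest corresponding constructions in~\cite{emadi} have gaps of about $n^2/4$.}
\label{tab:summary}
\end{table}

%==============================================================================
\section{Related Work}
\label{sec:related}
%==============================================================================

\paragraph{Pearl's causal hierarchy.}
Bareinboim et al.~\cite{cht} prove that lower rungs generically fail to determine higher ones. The closest work to ours is Emadi's~\cite{emadi}. From it we take the exact and approximate gaps, the finite-library classes, the counting method, and the use of private fair bits to hide a mechanism from all interventions. Its upper bound $O(nd\log(en/d)+n\log n)$ requires finite libraries, so our exponential separations do not contradict it. Viewing noise as a random response function goes back to Balke and Pearl~\cite{balke}. Zhang, Tian and Bareinboim~\cite{zhang} give exact representations of counterfactual laws with finite noise.

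\paragraph{Covering and packing Bayesian networks.}
Rounding conditional probability tables describes a Bayesian network on a given graph in $O(n2^d\log(n/\eps))$ bits~\cite{brustle}. For $d\le n/2$, our interventional upper bound is essentially this known estimate. Bhattacharyya et al.~\cite{atomic} prove sample lower bounds by placing codes behind rarely observed parent values, and our switched tables use the same idea. Conditional probability tables do not determine counterfactual laws, which need different arguments.

\paragraph{Sketching correlations and marginals.}
Alon and Klartag~\cite{ak} study the number of bits needed to store approximate inner products. Liberty et al.~\cite{liberty} show that row sampling is essentially optimal for storing itemset frequencies. A competition between sampling and storing all answers already appears in these problems, which concern entrywise error for one data set. Here the error is measured on a joint law, accumulates over mechanisms, and is averaged over random inputs. Compression by sampling is Maurey's empirical method~\cite{pisier}. Recovering hidden data from noisy Fourier coefficients is a technique from reconstruction attacks~\cite{dy}.

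\paragraph{Probability inequalities.}
Kontorovich~\cite{kontorovich} bounds the total variation between product laws from below by a Euclidean distance. Agrawal~\cite{agrawal} bounds exponential moments of empirical relative entropy. We include short proofs of the versions we use (Lemmas~\ref{lem:product} and~\ref{lem:mgf}).

%==============================================================================
\section{Framework: Approximate Description Length}
\label{sec:framework}
%==============================================================================

This section recalls the setting of~\cite{emadi} and states three lemmas, proved in Appendix~\ref{app:framework}. We write $\log$ for the base-two logarithm.

\subsection{Models and Causal Answers}

\begin{definition}[Model classes]
For $1\le d\le n-1$, a model in $\calS_{n,d}$ consists of a DAG on $[n]$ with indegree at most $d$ and equations $X_v=f_v(X_{\pa(v)},U_v)\in\{0,1\}$. The noises $U_v$ are independent, with finite supports and rational probabilities. We call $F_v=f_v(\cdot,U_v)$ the \emph{response function} of $v$.

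A \emph{gate schema} is a fixed program giving one mechanism for each number of parents, with parents read in label order. For a finite set $\Gamma$ of schemas and a finite set $\Pi$ of noise laws, the \emph{library class} $\calM_{n,d}(\Gamma,\Pi)$ consists of the models in $\calS_{n,d}$ built from them.
\end{definition}

A hard intervention replaces some of the equations, possibly none, by constants. The resulting solution, as a function of the noise, is a \emph{world}. Several worlds are always evaluated on the same noise. We write $X$ for the unintervened world and $X^{(i\leftarrow b)}$ for the world under $\doop(X_i=b)$.

\begin{definition}[Query classes]
\label{def:queries}
Each class $Q$ below assigns to a model $M$ a list $Q(M)$ of distributions.
\begin{itemize}
\item $\Obs$: the law of $X$.
\item $\Int_1$: the law of $X$ and the $2n$ laws of the worlds $X^{(i\leftarrow b)}$.
\item $\Intall$: the laws under all $3^n$ hard interventions.
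\item $\CF_1$: the joint law of $(X,X^{(i\leftarrow0)},X^{(i\leftarrow1)})$ for each $i\in[n]$.
\item $\W_k$: the joint law of $k$ worlds for each of the $3^{kn}$ tuples of hard interventions.
\end{itemize}
\end{definition}

The first four classes are those of~\cite{emadi}, and $\W_1=\Intall$.

\subsection{Gaps and Rates}

\begin{definition}[Approximate gaps]
A list of distributions is \emph{$\eps$-accurate} for $Q(M)$ if each entry is within total variation $\eps$ of the corresponding entry of $Q(M)$. Fix a universal prefix-free machine. Let $\DL_\eps(Q;M)$ be the length of a shortest program that, given $n$, prints an $\eps$-accurate list of rational distributions. Define $\Delta_\eps(Q_2\mid Q_1;M)$ in the same way for $Q_2(M)$, with $Q_1(M)$ as a further input. For a model class $\calM$, put
\[
\Gap_\eps(Q_2\mid Q_1;\calM)=\sup_{M\in\calM}\Delta_\eps(Q_2\mid Q_1;M).
\]
\end{definition}

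The case $\eps=0$ is the exact gap. Ignoring the extra input shows that $\Delta_\eps(Q_2\mid Q_1;M)\le\DL_\eps(Q_2;M)+O(1)$. Our rates for $\calS_{n,d}$ all come from one function:
\[
r=n-d,\qquad D=2^d,\qquad \Phi_k(s)=rD^k\log\Bigl(1+\frac{s}{D^{k-1}}\Bigr).
\]
This expression increases in each of $r,D,s$. For fixed $k$, scaling any of them by a constant changes it by at most a constant factor. Also,
\begin{equation}
\label{eq:phi}
\Phi_1(s)\le\Phi_k(s)\le2rDs,\qquad\text{and}\qquad \Phi_k(s)\ge rDs\ \text{ if }s\le D^{k-1}.
\end{equation}

\paragraph{Conventions.}
Fix any $\eps_0\in(0,1)$. Unless stated otherwise, implied constants depend only on $\eps_0$, on $k$, and on the libraries or query class involved. We assume that $n$ exceeds a constant depending on the same data.

\subsection{Counting and Packing}

\begin{lemma}[Counting with lists]
\label{lem:counting}
Let $(M_\theta)_{\theta\in\Xi}$ be a finite family with a common $Q_1$-answer. Suppose no list is $\eps$-accurate for $Q_2(M_\theta)$ for more than $L$ values of $\theta$. Then, for uniform $\theta$ and every $c\ge0$,
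\[
\Pr\bigl[\Delta_\eps(Q_2\mid Q_1;M_\theta)\ge\log(|\Xi|/L)-c\bigr]>1-2^{-c}.
\]
\end{lemma}

Allowing $L>1$ is what lets us reach errors $\eps\ge1/2$, where any two $\eps$-balls intersect.

\begin{lemma}[Fair mechanisms]
\label{lem:fair}
Suppose $F_v(a)$ is a fair bit for every $v$ and every parent configuration $a$. Then under each hard intervention the unintervened variables are independent fair bits.
\end{lemma}

We call such a model \emph{fair}. All fair models on $n$ variables share one $\Intall$-answer, which a fixed program prints from $n$.

The next lemma supplies hidden parameters at both rungs. Let $m\ge1$ and $\ell,h\ge0$ be integers, and put $N=2^\ell$ and $H=2^h$. An \emph{array} $\theta$ has entries $\theta_j(a,u)\in[-1,1]$ for $j\in[m]$, $a\in\{0,1\}^\ell$ and $u\in\{0,1\}^h$. Its Fourier transform in $u$ is
\[
\widehat\theta_j(a,b)=\frac1H\sum_{u\in\{0,1\}^h}(-1)^{u\cdot b}\,\theta_j(a,u),\qquad b\in\{0,1\}^h.
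\]
Let $P_\theta$ be the law of $(a,b,\sigma_1,\dots,\sigma_m)$, where $(a,b)$ is uniform and, given $(a,b)$, the $\sigma_j\in\{\pm1\}$ are independent with means $\widehat\theta_j(a,b)$.

\begin{lemma}[Fourier packing]
\label{lem:packing}
There are $c_0,L>0$ and an integer $C\ge2$, depending only on $\eps_0$, with the following property. If $0<\eps\le\eps_0$ and $m\ge C\eps^2H$, there is a finite set $\Xi$ of rational arrays such that
\[
\log(|\Xi|/L)\ \ge\ c_0\,mNH\log\frac{m}{\eps^2H},
\]
and every distribution is within total variation $\eps$ of $P_\theta$ for at most $L$ arrays $\theta\in\Xi$.
\end{lemma}

Thus each of the $mNH$ entries can carry information, although a typical Fourier coefficient has size only about $H^{-1/2}$.

%==============================================================================
\section{Observational--Interventional Separations}
\label{sec:int}
%==============================================================================

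Both families in this section have the point mass at $0^n$ as their observational law. The first is optimal among finite libraries and the second among all SCMs. Appendix~\ref{app:int} contains the proofs.

\subsection{Parity Networks}
\label{sec:parity}

Let $\calD_{n,d}$ be the set of DAGs on $[n]$ with indegree at most $d$, so that $\Lambda_{n,d}=\log|\calD_{n,d}|$. For $G\in\calD_{n,d}$, consider the equations
\begin{equation}
\label{eq:parity}
X_v:=U_v\oplus\bigoplus_{u\in\pa_G(v)}X_u .
\end{equation}
The \emph{parity network} $M_G$ is this model with every $U_v$ equal to $0$.

\begin{theorem}[Sharp finite-library separation]
\label{thm:parity}
Let $1\le d\le n-1$ and $0\le\eps<1$.
\begin{enumerate}
\item \textbf{Upper bound.} For fixed finite $\Gamma,\Pi$, every $M\in\calM_{n,d}(\Gamma,\Pi)$ and every class $Q$ in Definition~\ref{def:queries} satisfy $\DL_0(Q;M)\le\Lambda_{n,d}+O(n)$.
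\item \textbf{Lower bound.} For uniform $G\in\calD_{n,d}$ and every $c\ge0$, with probability greater than $1-2^{-c}$,
\[
\Delta_\eps(\Int_1\mid\Obs;M_G)\ \ge\ \Lambda_{n,d}-n\log\Bigl\lfloor\frac1{1-\eps}\Bigr\rfloor-c .
\]
\end{enumerate}
\end{theorem}

Since $\binom n2\le\Lambda_{n,n-1}\le\binom n2+\log n!$, the largest finite-library gap is $(\frac12+o(1))n^2$ for every fixed $\eps<1$.

\emph{Proof sketch.} Apart from its graph, a library model takes $O(n)$ bits. In a parity network, the interventions $\doop(X_i=1)$ return the columns of the total-effect matrix over $\mathbb F_2$. As for real linear models, inverting that matrix recovers the graph.

\subsection{Switched Tables}
\label{sec:tables}

To exceed the number of graphs, we fix the graph and store the hidden parameter in the mechanisms.

\begin{definition}[Switched-table SCM]
\label{def:tables}
Let $\theta$ be a rational array with $h=0$. The variables are a switch $T$, an address $Z=(Z_1,\dots,Z_\ell)$ and outputs $Y_1,\dots,Y_m$, with
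\[
T:=0,\qquad Z_i:=T\wedge U_i,\qquad Y_j:=T\wedge V_j(Z).
\]
The bits $U_i$ and $V_j(a)$ are all independent, each $U_i$ is fair, and $\E(-1)^{V_j(a)}=\theta_j(a)$. The table $V_j$ is the noise of $Y_j$.
\end{definition}

\begin{theorem}[Exponential interventional separation]
\label{thm:int}
Uniformly over $1\le d\le n-1$ and $0<\eps\le\eps_0$,
\[
\Gap_\eps(\Int_1\mid\Obs;\calS_{n,d})=\Theta\Bigl((n-d)\,2^d\log\Bigl(1+\frac{n-d}{\eps^2}\Bigr)\Bigr).
\]
More precisely, with $\Phi=\Phi_1(r/\eps^2)$:
\begin{enumerate}
\item \textbf{Upper bound.} Every $M\in\calS_{n,d}$ has $\DL_\eps(\Intall;M)=O(\Phi)$.
\item \textbf{Lower bound.} There is a finite family of switched-table SCMs in $\calS_{n,d}$, all on one graph, of which all but a $2^{-\Omega(\Phi)}$ fraction have $\Delta_\eps(\Int_1\mid\Obs;M)=\Omega(\Phi)$.
\end{enumerate}
\end{theorem}

Without an indegree restriction the gap is therefore $\Theta(2^n\log(2/\eps))$. The lower bound uses a single intervention, while the upper bound covers all of them.

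\emph{Proof sketch.} Under $\doop(T=1)$ the model generates $P_\theta$, so Lemmas~\ref{lem:counting} and~\ref{lem:packing} apply. The upper bound is the one-world case of Section~\ref{sec:upper}.

\begin{remark}[Zero probabilities are necessary]
If the observational law is strictly positive, a topological order determines $\Intall$: conditioning on all predecessors recovers the law of each $F_v(a)$. The exact gap is then at most $\log n!+O(\log n)$, a bound stated in~\cite{emadi} for faithful models. The counterfactual separations below have uniform observations.
\end{remark}

%==============================================================================
\section{Counterfactual Separations: Parity, Fourier Masks and Codewords}
\label{sec:cf}
%==============================================================================

Every model constructed in this section is fair, so hard interventions cannot distinguish it from $n$ unrelated coins. Appendix~\ref{app:cf} contains the proofs.

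\subsection{Noisy Parity Networks}
\label{sec:noisy}

Let $M'_G$ be the model~\eqref{eq:parity} with independent fair bits $U_v$. This extends the two-layer masked-parity family of~\cite{emadi} to arbitrary DAGs.

\begin{theorem}[Sharp finite-library counterfactual gap]
\label{thm:noisy-parity}
Let $0\le\eps<1$. For uniform $G\in\calD_{n,d}$ and every $c\ge0$, with probability greater than $1-2^{-c}$,
\[
\Delta_\eps(\CF_1\mid\Intall;M'_G)\ \ge\ \Lambda_{n,d}-n\log\Bigl\lfloor\frac1{1-\eps}\Bigr\rfloor-c .
\]
\end{theorem}

By Theorem~\ref{thm:parity}, the largest finite-library gaps at the two rungs agree up to $O(n)$ at fixed error.

\emph{Proof sketch.} The noise cancels in $X^{(i\leftarrow0)}\oplus X^{(i\leftarrow1)}$, leaving a column of the total-effect matrix.

\subsection{Fourier Masks: A Gap with Two Regimes}
\label{sec:fourier}

Two worlds can present a mechanism with two independent addresses. We make the correlation of its two outputs a Fourier coefficient: one address selects a hidden function and the other selects a frequency.

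\begin{definition}[Fourier-mask SCM]
\label{def:fourier}
Let $\theta$ be a rational array with $h\le\ell$. The root $T$ is a fair bit. For $i\in[\ell]$ and $j\in[m]$, set
\[
Z_i:=U_i(T),\qquad
Y_j:=\begin{cases}
S_j\oplus V_j(Z,\xi_j)&\text{if }T=0,\\
S_j\oplus\bigl(\xi_j\cdot(Z_1,\dots,Z_h)\bigr)&\text{if }T=1,
\end{cases}
\]
where the dot product is modulo two. The bits $U_i(0),U_i(1),S_j$ are fair, $\xi_j$ is uniform on $\{0,1\}^h$, and the bits $V_j(a,u)$ satisfy $\E(-1)^{V_j(a,u)}=\theta_j(a,u)$. All of these are independent, and $(S_j,\xi_j,V_j)$ is the noise of $Y_j$.
\end{definition}

\begin{theorem}[Exponential counterfactual separation]
\label{thm:cf}
Let $1\le d\le n-1$, $0<\eps\le\eps_0$ and $\Phi=\Phi_2(r/\eps^2)$.
\begin{enumerate}
\item \textbf{Upper bound.} Every $M\in\calS_{n,d}$ has $\DL_\eps(\CF_1;M)=O\bigl(\Phi_2((r+\log n)/\eps^2)\bigr)$.
\item \textbf{Lower bound.} There is a finite family of Fourier-mask SCMs in $\calS_{n,d}$, all on one graph, of which all but a $2^{-\Omega(\Phi)}$ fraction have $\Delta_\eps(\CF_1\mid\Intall;M)=\Omega(\Phi)$.
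\end{enumerate}
Consequently, whenever $d\le n-\log n$,
\[
\Gap_\eps(\CF_1\mid\Intall;\calS_{n,d})=\Theta\Bigl((n-d)\,4^d\log\Bigl(1+\frac{n-d}{\eps^22^d}\Bigr)\Bigr).
\]
\end{theorem}

For fixed $\eps$, the gap has order $n4^d\log(2n/2^d)$ when $d\le\log n$, and order $n^22^d$ when $\log n\le d\le n/2$. In the second regime it exceeds the worst-case interventional gap by a factor of order $n/\log n$.

\emph{Proof sketch.} The masks $S_j$ make the model fair and cancel between the worlds $\doop(T=0)$ and $\doop(T=1)$. The two addresses and the output differences yield a sample from $P_\theta$. We take $H$ as large as possible subject to the address constraint $H\le N$ and the packing constraint $H\le m/(C\eps^2)$. These two constraints produce the two regimes.

\subsection{Several Worlds}
\label{sec:worlds}

We next allow $k$ worlds, each with its own multi-node intervention.

\begin{theorem}[$k$-world separation]
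\label{thm:worlds}
Fix $k\ge2$ and let $1\le d\le n-1$.
\begin{enumerate}
\item \textbf{All errors.} For $0<\eps\le\eps_0$, the quantity $\Gap_\eps(\W_k\mid\Intall;\calS_{n,d})$ is $\Omega(\Phi_k(r/\eps^2))$ and $O(\Phi_k(n/\eps^2))$. These bounds match when $d\le n/2$.
\item \textbf{All indegrees.} For fixed $\eps\in(0,1)$, with constants depending on $k$ and $\eps$,
\[
\Gap_\eps(\W_k\mid\Intall;\calS_{n,d})=\Theta\Bigl((n-d)\,2^{kd}\log\Bigl(1+\frac{n}{2^{(k-1)d}}\Bigr)\Bigr).
\]
\end{enumerate}
\end{theorem}

At fixed error and $2^d\ge n$, every fixed $k\ge2$ gives the same order $n(n-d)2^d$. For unrestricted indegree this is $\Theta(n2^n)$.

\emph{Proof sketch.} For part 1, spread the frequency in Definition~\ref{def:fourier} over $k-1$ worlds. For $d>n/2$, store a codeword of length $\Omega(n)$ at each address. One world selects the address, and the other proposes codewords to compare with it.

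%==============================================================================
\section{Samples-to-Bits: A General Upper Bound}
\label{sec:upper}
%==============================================================================

The upper bounds for $\calS_{n,d}$ come from one encoding, which never uses the lower-rung answer. Appendix~\ref{app:upper} contains the proofs.

\begin{theorem}[Compression of causal answers]
\label{thm:compression}
Fix $k\ge1$. Let $Q$ consist of $J\ge1$ joint laws of $k$ worlds, with the list of interventions computable from $n$. For every $M\in\calS_{n,d}$ and $0<\eps<1$:
\begin{enumerate}
\item \textbf{Sampling.} $\DL_\eps(Q;M)=O\bigl(rD(r+\log J)/\eps^2\bigr)$.
\item \textbf{Sampling with corrections.} $\DL_\eps(Q;M)=O\bigl(rD^k\log(2+r/(\eps^2D^{k-1}))\bigr)$.
\end{enumerate}
In particular, $\DL_\eps(Q;M)=O\bigl(\Phi_k((r+\log J)/\eps^2)\bigr)$.
\end{theorem}

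The term $\log J$ is added to $r$ and does not multiply it. There is also no union bound over the $D^k$ input tuples of a mechanism. Both features are needed to match the lower bounds.

\emph{Proof sketch.} Replace the law of each response function by an empirical law. Expand the relative entropy of the sampled model with respect to the true one in topological order. In this direction, the inputs to a node are weighted by a law that depends only on earlier samples, so exponential moments can be bounded one node at a time. For part 2, use about $D^{k-1}$ samples to predict all $k$-point marginals, and store integer corrections to their rounded square roots.

\begin{corollary}[The three upper bounds]
\label{cor:upper}
For $M\in\calS_{n,d}$ and $0<\eps<1$, the quantity $\DL_\eps(Q;M)$ is $O(\Phi_1(r/\eps^2))$ for $Q=\Intall$, is $O(\Phi_2((r+\log n)/\eps^2))$ for $Q=\CF_1$, and is $O(\Phi_k(n/\eps^2))$ for $Q=\W_k$.
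\end{corollary}

\begin{remark}[Realizable outputs]
The same rates hold if the printed list must be the exact answer of some SCM. Describe a list at a dyadic accuracy $\eps'\in(\eps/4,\eps/2]$, and enumerate $\calS_{n,d}$ until a model within $\eps'$ of that list appears. The true model guarantees that the search ends.
\end{remark}

%==============================================================================
\section{Conclusion}
\label{sec:conclusion}
%==============================================================================

With finite libraries, the largest gap at either rung is the description length of a graph, up to $O(n)$ bits. Over all SCMs with independent noises, both gaps grow exponentially with the indegree at every fixed error in $(0,1)$, and the two rungs follow different rates. Two boundary cases remain open. For $\CF_1$ with $n-d=o(\log n)$, our bounds differ by a factor $O(\log n/(n-d))$. For $\W_k$ with $n-d=o(n)$, we have determined the order at fixed error but not its full dependence on $\eps$. Our upper bounds rely on independent noises, and the corresponding rates under latent confounding are not addressed here.

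%==============================================================================
%==============================================================================
\appendix

\section{Proofs for Section~\ref{sec:framework}}
\label{app:framework}

The \emph{affinity} of two finite distributions is $\rho(P,P')=\sum_x\sqrt{P(x)P'(x)}=1-\frac12\|\sqrt P-\sqrt{P'}\|_2^2$. It is multiplicative over products. Relative entropy $\KL$ uses natural logarithms. We use the standard inequalities
\begin{equation}
\label{eq:standard}
1-\rho\le\TV\le\sqrt{1-\rho^2},\qquad \TV\le\sqrt{\KL/2}.
\end{equation}
Applying a common map to two distributions cannot increase $\TV$ or $\KL$ and cannot decrease $\rho$.

\begin{proof}[Proof of Lemma~\ref{lem:counting}]
The auxiliary input is the same for all $\theta$. Put $t=\log(|\Xi|/L)-c$. By Kraft's inequality, fewer than $2^t$ halting programs have length less than $t$. Each is accurate for at most $L$ parameters. Hence fewer than $2^{-c}|\Xi|$ parameters have gap less than $t$.
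\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fair}]
Generate the variables in topological order. The function $F_v$ is independent of the earlier variables. So an unintervened $X_v$ is fair conditionally on all of them.
\end{proof}

The packing argument needs two estimates for product laws.

\begin{lemma}[Product laws]
\label{lem:product}
For $x\in[-1,1]^m$, let $\mu_x$ be the law of independent signs with means $x_j$. If $\delta=\|x-y\|_2$, then
\[
\rho(\mu_x,\mu_y)\le e^{-\delta^2/8},\qquad \TV(\mu_x,\mu_y)\ge\tfrac1{16}\min(1,\delta).
\]
\end{lemma}

\begin{proof}
In coordinate $j$ the total variation is $|x_j-y_j|/2$. By~\eqref{eq:standard} the affinity there is at most $e^{-(x_j-y_j)^2/8}$, and multiplying gives the first bound. If $\delta>1$, it follows that $\TV\ge1-e^{-1/8}>1/16$.

Now let $0<\delta\le1$. Put $u=(x-y)/\delta$ and $S=\sum_ju_j(\sigma_j-(x_j+y_j)/2)$, and let $\phi$ clip a real number to $[-4,4]$. Write $\E_t$ for expectation under $\mu_{y+t(x-y)}$, where $0\le t\le1$. The variance of $S$ is at most $1$ and $|\E_tS|\le1/2$. Hence $|S|\le2$ with probability at least $11/16$.

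Let $S_j^\pm$ be the value of $S$ with $\sigma_j$ set to $\pm1$. Since $\E_t\phi(S)$ is multilinear in the means,
\[
\frac{d}{dt}\E_t\phi(S)=\frac\delta2\sum_j\E_t\bigl[u_j\bigl(\phi(S_j^+)-\phi(S_j^-)\bigr)\bigr].
\]
We have $S_j^+-S_j^-=2u_j$ and $|S_j^\pm-S|\le2$. So each integrand is nonnegative, and it equals $2u_j^2$ when $|S|\le2$. The derivative is therefore at least $\delta/2$. Integrating, and using $|\phi|\le4$, gives $8\,\TV(\mu_x,\mu_y)\ge\delta/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:packing}]
Set
\[
\alpha=1-\eps_0,\quad \eta=\alpha^2/4,\quad L=2/\alpha^2,\quad \beta=64\sqrt{8\ln(1/\eta)},\quad \tau=\beta\eps,\quad t=\lceil\eta NH\rceil .
\]
Let $C$ be an integer at least $\max\{(e^7\beta^2/\eta^3)^2,L^8\}$, and write $x=m/(\eps^2H)\ge C$.

The Fourier transform is defined on all of $\mathbb R^{mNH}$. For $z=(a,b)$, let $\widehat\theta(z)\in\mathbb R^m$ have coordinates $\widehat\theta_j(a,b)$. Call $\theta$ and $\theta'$ \emph{close} if $\|\widehat\theta(z)-\widehat{\theta'}(z)\|_2\le\tau$ for at least $t$ of the $NH$ values of $z$.

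\textbf{Measure of a neighborhood.} Let $\gamma$ be the centered Gaussian measure on $\mathbb R^{mNH}$ with independent coordinates of variance $\eta$. By Chebyshev's inequality and $\eta\le1/4$,
\[
\gamma\bigl((-1,1)^{mNH}\bigr)\ge(1-\eta)^{mNH}\ge e^{-2mt}.
\]
By orthogonality of characters, the coordinates of $\widehat\theta$ under $\gamma$ are independent Gaussians of variance $\eta/H$.

Fix $\theta'$ and a set of $t$ values of $z$. If the closeness inequality holds on this set, the corresponding $mt$ coordinates of $\widehat\theta$ lie in a fixed ball of radius $\tau\sqrt t$. This ball has volume at most $(2\pi e\tau^2/m)^{mt/2}$, and the density of these coordinates is at most $(2\pi\eta/H)^{-mt/2}$. There are $\binom{NH}{t}\le(e/\eta)^{t}\le(e/\eta)^{mt}$ choices of the set. Hence
\[
\gamma\{\theta:\theta\text{ is close to }\theta'\}\le\Bigl(\frac{e^3\tau^2H}{\eta^3m}\Bigr)^{mt/2}=\Bigl(\frac{e^3\beta^2}{\eta^3x}\Bigr)^{mt/2}.
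\]

\textbf{Greedy selection.} The set of points close to a given point is closed. As long as the neighborhoods of the points chosen so far have total measure below $e^{-2mt}$, their complement in $(-1,1)^{mNH}$ is open and nonempty. It then contains a rational point, which we choose next. This gives a finite set $\Xi$ of rational arrays, no two of them close, with
\[
|\Xi|\ge\Bigl(\frac{\eta^3x}{e^7\beta^2}\Bigr)^{mt/2}\ge x^{mt/4}\ge L\,x^{mt/8}.
\]
The size bound follows with $c_0=\eta/8$.

For distinct $\theta,\theta'\in\Xi$, the conditional mean vectors are more than $\tau$ apart for more than a $1-\eta$ fraction of the values $z$. Since $z$ is uniform under both laws, $\TV(P_\theta,P_{\theta'})$ and $\rho(P_\theta,P_{\theta'})$ are the averages of their conditional values.

\textbf{Small error.} If $\eps\le1/64$, Lemma~\ref{lem:product} and $\beta\ge64$ give
\[
\TV(P_\theta,P_{\theta'})\ge\tfrac34\cdot\tfrac1{16}\cdot64\eps=3\eps .
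\]
So a distribution is within $\eps$ of at most one $P_\theta$.

\textbf{Large error.} If $\eps>1/64$, Lemma~\ref{lem:product} gives $\rho(P_\theta,P_{\theta'})\le\eta+e^{-\tau^2/8}\le2\eta$. We argue as in the Johnson bound for codes. Suppose $R$ is within $\eps$ of $P_{\theta^1},\dots,P_{\theta^s}$ for distinct $\theta^i\in\Xi$. By~\eqref{eq:standard}, $\rho(R,P_{\theta^i})\ge\alpha$ for each $i$. The Cauchy--Schwarz inequality gives
\[
s^2\alpha^2\le\Bigl\|\sum_i\sqrt{P_{\theta^i}}\Bigr\|_2^2\le s+2\eta s^2 .
\]
Therefore $s\le1/(\alpha^2-2\eta)=L$.
\end{proof}

\section{Proofs for Section~\ref{sec:int}}
\label{app:int}

\subsection{Parity Networks}

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
\textbf{Upper bound.} Store $d$ in $O(\log n)$ bits, the index of the graph in $\calD_{n,d}$ in $\lceil\Lambda_{n,d}\rceil$ bits, and the gates and noise laws in $O(n)$ bits. This determines $M$. A fixed program computes $Q(M)$ by summing over the noise values.

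\textbf{Lower bound.} Without intervention, every variable of $M_G$ is $0$. Let $A_G$ be the matrix over $\mathbb F_2$ whose $(v,u)$ entry is $1$ exactly when $u\to v$. It is nilpotent, so $I-A_G$ is invertible.

Let $x$ be the deterministic outcome under $\doop(X_i=1)$. For $v\ne i$ we have $x_v=(A_Gx)_v$. The parents of $i$ are unaffected and remain $0$, so $(A_Gx)_i=0$, while $x_i=1$. Thus $x=A_Gx+e_i$, that is,
\[
x=(I-A_G)^{-1}e_i .
\]
The $n$ outcomes therefore determine $A_G$.

A distribution within $\eps$ of a point mass gives that point probability at least $1-\eps$, and it has at most $\lfloor1/(1-\eps)\rfloor$ such points. So one list is $\eps$-accurate for at most $\lfloor1/(1-\eps)\rfloor^n$ graphs. Apply Lemma~\ref{lem:counting}.
\end{proof}

\subsection{Switched Tables}

\begin{proof}[Proof of Theorem~\ref{thm:int}]
\textbf{Upper bound.} This is part of Corollary~\ref{cor:upper}. It also covers $\Int_1$, which is a sublist of $\Intall$.

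\textbf{Lower bound.} With $C$ from Lemma~\ref{lem:packing}, put
\begin{equation}
\label{eq:params}
d'=\min(d,n-C),\qquad m=n-d'=\max(r,C),\qquad\text{so that}\quad 2^{d'}\ge2^{-C}D .
\end{equation}
Take $\ell=d'-1\ge0$ and $h=0$. The models of Definition~\ref{def:tables} then have $1+\ell+m=n$ variables and indegree at most $d'\le d$. They share one graph, and every variable is $0$ without intervention.

Since $m\ge C\eps^2$, Lemma~\ref{lem:packing} supplies a set $\Xi$. Under $\doop(T=1)$, the vector $(Z,(-1)^{Y_1},\dots,(-1)^{Y_m})$ has law $P_\theta$. Applying the same map to the corresponding entry of an $\eps$-accurate list gives a distribution within $\eps$ of $P_\theta$. So a list is accurate for at most $L$ members of $\Xi$. Moreover,
\[
\log(|\Xi|/L)\ge c_0\,m\,2^{d'-1}\log(m/\eps^2)=\Omega\bigl(\Phi_1(r/\eps^2)\bigr),
\]
because $m\ge r$, $m/\eps^2\ge2$, and $\log y\ge\frac12\log(1+y)$ for $y\ge2$. Lemma~\ref{lem:counting} with $c=\frac12\log(|\Xi|/L)$ completes the proof.
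\end{proof}

\section{Proofs for Section~\ref{sec:cf}}
\label{app:cf}

\subsection{Noisy Parity Networks}

\begin{proof}[Proof of Theorem~\ref{thm:noisy-parity}]
Each $M'_G$ is fair, so all share one $\Intall$-answer. Let $x=X^{(i\leftarrow0)}\oplus X^{(i\leftarrow1)}$. For $v\ne i$ the noise cancels, giving $x_v=(A_Gx)_v$. The parents of $i$ agree in the two worlds, and $x_i=1$. Hence $x=(I-A_G)^{-1}e_i$ with probability one.

Apply this XOR map to the $i$th entry of an $\eps$-accurate list. The result gives probability at least $1-\eps$ to the $i$th column of $(I-A_G)^{-1}$. As before, a list is accurate for at most $\lfloor1/(1-\eps)\rfloor^n$ graphs, and Lemma~\ref{lem:counting} applies.
\end{proof}

\subsection{Fourier Masks}

We give the construction for every $k\ge2$. For $k=2$ it is Definition~\ref{def:fourier}.

Let $g=\lceil\log k\rceil$, and let $\theta$ be a rational array with $h\le(k-1)\ell$. Now $T$ consists of $g$ fair root bits, read as an integer in $\{0,\dots,2^g-1\}$. Set $Z_i:=U_i(T)$ for $i\in[\ell]$, with fair bits $U_i(t)$. The noise of $Y_j$ consists of fair bits $S_{j,1},\dots,S_{j,k-1}$, together with $\xi_j$ and $V_j$ as in Definition~\ref{def:fourier}. All these random variables are independent. Pad $\xi_j$ with zeros to length $(k-1)\ell$ and cut it into blocks $\xi_{j,1},\dots,\xi_{j,k-1}$ of length $\ell$. Define
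\[
Y_j:=\begin{cases}
S_{j,1}\oplus\dots\oplus S_{j,k-1}\oplus V_j(Z,\xi_j)&\text{if }T=0,\\
S_{j,T}\oplus(\xi_{j,T}\cdot Z)&\text{if }1\le T\le k-1,\\
S_{j,1}&\text{if }T\ge k.
\end{cases}
\]
This model has $g+\ell+m$ variables and indegree at most $g+\ell$. Let $R_\theta$ be the joint law of the $k$ worlds $\doop(T=t)$, $0\le t\le k-1$.

\begin{lemma}[Masks hide the array, and $k$ worlds reveal it]
\label{lem:masks}
Let $g\le d\le n-1$ and $0<\eps\le\eps_0$. There is a finite family $(M_\theta)_{\theta\in\Xi}$ of these models in $\calS_{n,d}$, all fair and on one graph, such that $\log(|\Xi|/L)=\Omega(\Phi_k(r/\eps^2))$ and every distribution is within $\eps$ of $R_\theta$ for at most $L$ values of $\theta$.
\end{lemma}

\begin{proof}
\textbf{Fairness.} For fixed parent values, each $Z_i$ is a fair bit. For fixed parent values, each $Y_j$ is the XOR of a fair bit $S_{j,t}$ with a quantity independent of it.

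\textbf{Decoding.} Write $Z^t$ and $Y_j^t$ for the values in world $t$. The vectors $Z^0,\dots,Z^{k-1}$ are independent and uniform. Let $a=Z^0$, and let $b$ be the first $h$ bits of the concatenation $(Z^1,\dots,Z^{k-1})$. The masks cancel in
\[
Y_j^0\oplus\dots\oplus Y_j^{k-1}=V_j(a,\xi_j)\oplus(\xi_j\cdot b).
\]
Let $\sigma_j$ be $-1$ raised to this bit. Given $(a,b)$, the signs $\sigma_j$ are independent, with means $H^{-1}\sum_u\theta_j(a,u)(-1)^{u\cdot b}=\widehat\theta_j(a,b)$. Thus a map that does not depend on $\theta$ sends $R_\theta$ to $P_\theta$.

\textbf{Parameters.} Choose $d'$ and $m$ as in~\eqref{eq:params}. Put $\ell=d'-g$, which is nonnegative for $n\ge C+g$. Then $N=2^\ell=\Theta(D)$. Let $s=m/\eps^2\ge C$, and let $H$ be the largest power of two not exceeding $\min(N^{k-1},s/C)$. Lemma~\ref{lem:packing} gives a set $\Xi$ with the required list bound and with
\[
\log(|\Xi|/L)\ge c_0\,mN\cdot H\log(s/H).
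\]
Note that $s/H\ge2$. If $H=N^{k-1}$, then $H\log(s/H)\ge\frac12N^{k-1}\log(1+s/N^{k-1})$. Otherwise $H>s/(2C)$, and $\log(1+y)\le2y$ gives
\[
H\log(s/H)\ge\frac{s}{2C}\ge\frac1{4C}N^{k-1}\log\Bigl(1+\frac{s}{N^{k-1}}\Bigr).
\]
In both cases, $m\ge r$ and $N=\Theta(D)$ yield $\log(|\Xi|/L)=\Omega(\Phi_k(r/\eps^2))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cf}]
The upper bound is part of Corollary~\ref{cor:upper}. For the lower bound, take $k=2$ in Lemma~\ref{lem:masks}. Then $T$ is one variable, so $R_\theta$ is a marginal of an entry of $\CF_1(M_\theta)$. The models share their $\Intall$-answer by Lemma~\ref{lem:fair}. Apply Lemma~\ref{lem:counting} with $c=\frac12\log(|\Xi|/L)$. When $r\ge\log n$, the two bounds have the same order.
\end{proof}

\subsection{Several Worlds}

\begin{lemma}[Codeword family]
\label{lem:codewords}
Fix $\eps\in(0,1)$ and let $n/2<d\le n-1$. There is a finite family of fair models in $\calS_{n,d}$ of which all but a $2^{-\Omega(nrD)}$ fraction have $\Delta_\eps(\W_k\mid\Intall;M)=\Omega(nrD)$, for each fixed $k\ge2$. The constants, and the required size of $n$, depend on $\eps$.
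\end{lemma}

\begin{proof}
\textbf{Construction.} Put $\alpha=1-\eps$ and $B=\lfloor2/\alpha\rfloor+1$. Choose an integer $R$ with $B(3/4)^R\le\alpha/2$. Let
\[
d'=\min(d,n-BR),\qquad \ell=d'-1,\qquad w=\lfloor\ell/B\rfloor,\qquad m'=\Bigl\lfloor\frac{n-d'}{BR}\Bigr\rfloor .
\]
Then $w=\Omega(n)$, $2^\ell=\Omega(D)$ and $m'\ge r/(2BR)$. By Hoeffding's inequality, at most an $e^{-w/8}$ fraction of $\{0,1\}^w$ lies within Hamming distance $w/4$ of a given word. Greedy selection therefore gives a code $\calC\subseteq\{0,1\}^w$ with minimum distance at least $w/4$ and $|\calC|\ge e^{w/8}$.

The hidden parameter $\theta$ assigns a codeword $\theta_j(a)\in\calC$ to each $j\in[m']$ and $a\in\{0,1\}^\ell$. Let $\Xi$ be the set of all such assignments. The variables $T,Z_1,\dots,Z_\ell$ are fair roots. Cut the first $Bw$ bits of $Z$ into blocks $Z[1],\dots,Z[B]$ of length $w$. For each $(j,i)\in[m']\times[B]$, create $R$ outputs of the form
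\[
Y:=\begin{cases}S\oplus\theta_j(Z)_I&\text{if }T=0,\\ S\oplus Z[i]_I&\text{if }T=1.\end{cases}
\]
Each output has its own independent fair bit $S$ and uniform index $I\in[w]$. Any remaining variables are isolated fair bits. These models are fair and have indegree at most $d'$.

\textbf{List bound.} Fix a list of distributions and a pair $(j,a)$. We claim that fewer than $B$ values of $\theta_j(a)$ occur among the parameters for which the list is $\eps$-accurate. Suppose distinct values $c_1,\dots,c_B$ occur. Consider a fixed entry of $\W_k$ whose first two worlds are
\[
\doop(T=0,\ Z=a)\qquad\text{and}\qquad\doop\bigl(T=1,\ Z=(c_1,\dots,c_B,0,\dots,0)\bigr).
\]
Say that $i\in[B]$ \emph{passes} if all $R$ outputs of type $(j,i)$ agree in these two worlds. Let $E_i$ be the event that $i$ is the only index that passes.

If $\theta_j(a)=c_i$, then $i$ always passes, and each other index passes with probability at most $(3/4)^R$. So $E_i$ has probability at least $1-\alpha/2$ in that model. The entry of our list must give $E_i$ probability at least $1-\alpha/2-\eps=\alpha/2$. The events $E_1,\dots,E_B$ are disjoint and $B\alpha/2>1$, which is a contradiction.

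Hence a list is accurate for at most $L'=B^{m'2^\ell}$ parameters, and
\[
\log(|\Xi|/L')\ge m'2^\ell\,(w/8-\log B)=\Omega(nrD).
\]
Apply Lemma~\ref{lem:counting} with $c=\frac12\log(|\Xi|/L')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worlds}]
Both upper bounds follow from Corollary~\ref{cor:upper}.

\textbf{Part 1.} If $d\ge\lceil\log k\rceil$, combine Lemmas~\ref{lem:masks}, \ref{lem:fair} and~\ref{lem:counting}. Otherwise $D<k$, so $\Phi_k(s)\le k^{k-2}\Phi_2(s)$. Each two-world law is a marginal of an entry of $\W_k$, so the two-world family gives the bound in this case.

\textbf{Part 2.} If $d\le n/2$, then $r\ge n/2$ and part 1 applies. If $d>n/2$, use Lemma~\ref{lem:codewords} and the inequality $\Phi_k(n)\le2nrD$ from~\eqref{eq:phi}.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}
\label{app:upper}

\subsection{Empirical Relative Entropy}

\begin{lemma}[Empirical laws]
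\label{lem:mgf}
Let $\widehat p$ be the empirical law of $\nu$ independent samples from a law $p$ on $A$ points. Then
\[
\E\,e^{\lambda\KL(\widehat p\|p)}\le3^{2A\lambda/\nu}\quad\text{for }0\le\lambda\le\frac{\nu}{2A},
\qquad
\E\Bigl(\sqrt{\widehat p(y)}-\sqrt{p(y)}\Bigr)^2\le\frac1\nu\quad\text{for every }y .
\]
\end{lemma}

Neither bound depends on the smallest probability in $p$.

\begin{proof}
Points with $p(y)=0$ are never sampled and contribute zero throughout. Let $\psi(a,b)=a\ln(a/b)-a+b\ge0$. The binary relative entropy is $\kl(a\|b)=\psi(a,b)+\psi(1-a,1-b)$, so
\[
\KL(\widehat p\|p)=\sum_y\psi(\widehat p(y),p(y))\le\sum_y\kl(\widehat p(y)\|p(y)).
\]
Put $\zeta_y=\nu\,\kl(\widehat p(y)\|p(y))$. The Chernoff bounds for the two binomial tails give $\Pr[\zeta_y>x]\le2e^{-x}$. Hence $\E e^{\zeta_y/2}\le1+\int_0^\infty e^{-x/2}\,dx=3$. By convexity,
\[
\E\,e^{\nu\KL(\widehat p\|p)/(2A)}\le\frac1A\sum_y\E e^{\zeta_y/2}\le3 .
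\]
Jensen's inequality for the concave power $2A\lambda/\nu\le1$ gives the first claim. For the second, use $(\sqrt{\widehat p(y)}-\sqrt{p(y)})^2\le(\widehat p(y)-p(y))^2/p(y)$ and the binomial variance.
\end{proof}

\subsection{The Two Encodings}

\begin{proof}[Proof of Theorem~\ref{thm:compression}]
\textbf{Header.} Decreasing $\eps$ by at most a factor of two, assume that it is a power of two. Store $d$, $\eps$, the graph and a topological order in $O(nd\log n+\log(2/\eps))$ bits. This cost is $O(\Phi_1(r/\eps^2))$: if $d\le n/2$, then $r\ge n/2$ and $D\ge d$, and otherwise $D\ge2^{n/2}$. By~\eqref{eq:phi}, both claimed bounds absorb it.

\textbf{Local laws.} Number the nodes in topological order and put $A=2^k$. For a tuple $\mathbf a=(a_1,\dots,a_k)$ of parent configurations of $v$, let $p_{v,\mathbf a}$ be the law of $(F_v(a_1),\dots,F_v(a_k))$ on $\{0,1\}^k$.

Because the noises are independent, the answer $P_q$ to a $k$-world query $q$ can be generated node by node. At node $v$, read the tuple $\mathbf a$ of its parent configurations in the $k$ worlds. Draw from $p_{v,\mathbf a}$, and then overwrite the coordinates of those worlds in which $v$ is intervened on.

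\textbf{Sample sizes.} Node $v$ has at most $D_v=2^{\min(v-1,d)}$ parent configurations. Let $\omega_v=\sqrt{D/D_v}\ge1$. Exactly $r$ nodes have $D_v=D$, and summing geometric series over the others gives
\begin{equation}
\label{eq:weights}
\sum_v\frac1{\omega_v}\le r+3\le4r,\qquad \sum_v\omega_vD_v=D\sum_v\frac1{\omega_v}\le4rD,\qquad \sum_vD_v^k\le2rD^k .
\end{equation}
Given an integer $\nu\ge1$, draw $\nu_v=\lceil\nu\omega_v\rceil$ independent copies of $F_v$, independently for each $v$. Their truth tables occupy at most
\begin{equation}
\label{eq:cost}
\sum_v\nu_vD_v\le8\nu rD
\end{equation}
bits. Let $\widehat M$ be the SCM in which each node independently picks one of its sampled tables uniformly. Write $\widehat p_{v,\mathbf a}$ and $\widehat P_q$ for its local laws and answers. Each $\widehat p_{v,\mathbf a}$ is the empirical law of $\nu_v$ independent samples from $p_{v,\mathbf a}$.

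\textbf{Part 1.} Fix $q$, and let $\pi_v$ be the law under $\widehat P_q$ of the parent tuple of $v$. The chain rule, together with data processing for the overwriting step, gives
\[
\KL(\widehat P_q\|P_q)\le\sum_v\kappa_v,\qquad \kappa_v=\sum_{\mathbf a}\pi_v(\mathbf a)\,\KL(\widehat p_{v,\mathbf a}\|p_{v,\mathbf a}).
\]
The weights $\pi_v$ depend only on the samples drawn for nodes before $v$. Put $\lambda=\nu/(2A)$. Conditionally on those samples, convexity and Lemma~\ref{lem:mgf} give
\[
\E\bigl[e^{\lambda\kappa_v}\mid\text{earlier samples}\bigr]\le\sum_{\mathbf a}\pi_v(\mathbf a)\,\E\,e^{\lambda\KL(\widehat p_{v,\mathbf a}\|p_{v,\mathbf a})}\le3^{\nu/\nu_v}\le3^{1/\omega_v}.
\]
The same earlier samples determine $\kappa_1,\dots,\kappa_{v-1}$. Taking conditional expectations for $v=n,\dots,1$ and using~\eqref{eq:weights}, we obtain $\E\,e^{\lambda\KL(\widehat P_q\|P_q)}\le3^{4r}$.

Summing over the $J$ queries shows that some choice of samples has $\sum_qe^{\lambda\KL(\widehat P_q\|P_q)}\le J\,3^{4r}$. For this choice,
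\[
\max_q\KL(\widehat P_q\|P_q)\le\frac{2A\,(4r\ln3+\ln J)}{\nu}.
\]
Take $\nu=A\,(5r+\lceil\log J\rceil)/\eps^2$. The right side is then at most $2\eps^2$, so $Q(\widehat M)$ is $\eps$-accurate by~\eqref{eq:standard}. The decoder computes it from the sampled tables, and~\eqref{eq:cost} gives the claimed length.

\textbf{Part 2: accuracy.} Let $B_v=\lceil\sqrt{4Ar\omega_v}/\eps\rceil$. For every $v$ and $\mathbf a$, define an integer vector and a rational law on $\{0,1\}^k$ by
\[
g_{v,\mathbf a}(y)=\Bigl\lceil B_v\sqrt{p_{v,\mathbf a}(y)}\Bigr\rceil,\qquad
\widetilde p_{v,\mathbf a}(y)=\frac{g_{v,\mathbf a}(y)^2}{\|g_{v,\mathbf a}\|_2^2}.
\]
The vector $g_{v,\mathbf a}/B_v$ has norm at least $1$ and lies within $\sqrt A/B_v$ of the unit vector $\sqrt{p_{v,\mathbf a}}$. Its projection onto the unit ball is $\sqrt{\widetilde p_{v,\mathbf a}}$, and this projection does not increase distances. Therefore
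\[
\rho(p_{v,\mathbf a},\widetilde p_{v,\mathbf a})\ge1-\frac{A}{2B_v^2}\qquad\text{for all }v,\mathbf a .
\]
Let $\widetilde P_q$ be generated node by node from the laws $\widetilde p_{v,\mathbf a}$, with the same overwriting step. Overwriting cannot decrease affinity. Summing out the nodes from last to first gives
\[
\rho(P_q,\widetilde P_q)\ge\prod_v\Bigl(1-\frac A{2B_v^2}\Bigr)\ge1-\frac{\eps^2}{8r}\sum_v\frac1{\omega_v}\ge1-\frac{\eps^2}2 .
\]
By~\eqref{eq:standard}, $\TV(P_q,\widetilde P_q)\le\eps$ for every $q$. It remains to store the integers $g_{v,\mathbf a}(y)$.

\textbf{Part 2: length.} Store sampled tables with $\nu=D^{k-1}$. By~\eqref{eq:cost} they take at most $8rD^k$ bits. From them the decoder computes $\widehat g_{v,\mathbf a}(y)=\lceil B_v\sqrt{\widehat p_{v,\mathbf a}(y)}\rceil$. Store each difference $z=g_{v,\mathbf a}(y)-\widehat g_{v,\mathbf a}(y)$ with a self-delimiting integer code of length $O(\log(2+z^2))$.

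Since $B_v^2\le16Ar\omega_v/\eps^2$ and $\nu_v\ge D^{k-1}\omega_v$, Lemma~\ref{lem:mgf} gives
\[
\E z^2\le2+\frac{2B_v^2}{\nu_v}\le2+\frac{32Ar}{\eps^2D^{k-1}} .
\]
By~\eqref{eq:weights} there are at most $2ArD^k$ differences. By Jensen's inequality their expected total length is $O(rD^k\log(2+r/(\eps^2D^{k-1})))$. Some choice of samples has length at most this expectation.

\textbf{Combined bound.} Put $s=(r+\log J)/\eps^2$. If $s\le D^{k-1}$, part 1 and~\eqref{eq:phi} give $O(\Phi_k(s))$. If $s>D^{k-1}$, part 2 gives the same bound, since $r/\eps^2\le s$ and $\log(2+y)\le2\log(1+y)$ for $y\ge1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
For $\Intall$, use part 2 of Theorem~\ref{thm:compression} with $k=1$. For $\W_k$, use the combined bound with $J=3^{kn}$.

For $\CF_1$, we reduce three worlds to two. On the event $X_i=b$ we have $X^{(i\leftarrow b)}=X$. Hence the law of $(X,X^{(i\leftarrow0)},X^{(i\leftarrow1)})$ is the sum of two measures:
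\begin{itemize}
\item the law of $(X,X^{(i\leftarrow1)})$, restricted to $x_i=0$ and mapped by $(x,y)\mapsto(x,x,y)$;
\item the law of $(X,X^{(i\leftarrow0)})$, restricted to $x_i=1$ and mapped by $(x,y)\mapsto(x,y,x)$.
\end{itemize}
Describe these $J=2n$ two-world laws to accuracy $\eps/4$, using $O(\Phi_2((r+\log n)/\eps^2))$ bits. Applying the same operations to the approximations gives a nonnegative rational measure within $\ell_1$-distance $\eps$ of the true three-world law. Its total mass is within $\eps<1$ of one, so it can be normalized, and doing so moves it by at most $\eps$ in $\ell_1$. The resulting distribution is within total variation $\eps$ of the true law.
\end{proof}

\end{document}
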